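\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\XX{\mathfrak{X}}
\def\calA{\mathcal{A}}
\def\calH{\mathcal{H}}
\def\calY{\mathcal{Y}}
\def\F{{\rm F}}
\def\LS{{\rm LS}}
\def\Rd{{\rm Rd}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Projected Gradient Descent for Low-Rank Tensor Regression in Every Exponential Family, with Corrupted or Misspecified Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study generalized linear regression with Gaussian tensor covariates and a coefficient in a non-convex cone. Chen, Raskutti and Yuan bounded the error of projected gradient descent by $w/\sqrt n$, where $w$ is a localized Gaussian width. They require a correctly specified model whose variance function is bounded above and below. We remove both requirements. For every canonical exponential family and every cone with computable projections, a modified descent has squared Hellinger error of order $w^2/n+\eta\sqrt{\log(1/\eta)}$, up to a confidence term. Here $\eta$ is either the fraction of adversarially corrupted responses or the squared Hellinger distance from the true law to the model. The constant depends on neither the family nor the signal strength. We also show that statistical query algorithms cannot avoid the factor $\sqrt{\log(1/\eta)}$, although computationally unrestricted estimators can. Consequences are given for low-rank logistic and Poisson regression.
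\end{abstract}

\section{Introduction}

Low-rank constraints make tensor regression possible with few observations, but they lead to non-convex optimization. Chen, Raskutti and Yuan (2016), henceforth CRY, gave a general analysis of projected gradient descent (PGD) for this problem. Their main result, Theorem 3.3, bounds the Frobenius error in a generalized linear model by a localized Gaussian width divided by $\sqrt n$. It needs the conditional variance of the response to lie in an interval $[\tau_0^{-2},\tau_0^2]$, and it inflates the rank by a factor proportional to $\tau_0^8$. A non-zero Gaussian linear predictor is unbounded, so no such $\tau_0$ exists for logistic or Poisson regression. The model must also hold exactly.

Later work has addressed parts of this problem. For Tucker rank, Han, Willett and Zhang (2022), Tong et al.\ (2022) and Luo and Zhang (2024) improved the dependence on the dimensions. Chen, Ding, Xia and Yuan (2025) did so for several nonlinear models, including logistic regression with a coefficient of unit norm. The effect of signal strength has been studied one family at a time. See Hsu and Mazumdar (2024), Chardon, Lerasle and Mourtada (2024), Matsumoto and Mazumdar (2025) and Chen and Mazumdar (2026) for binary responses, and Lerasle and Roche (2026) for the Poisson likelihood. The result closest to ours is that of Baraud and Chen (2020). Their $\rho$-estimator satisfies a Hellinger oracle inequality in every exponential family, with a variance term $V\log(n/V)/n$ for VC dimension $V$. It is defined by a non-convex minimax problem and has no polynomial-time guarantee.

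Our first contribution is an efficient method with a guarantee of this kind over an arbitrary cone. It tolerates adversarially corrupted responses, and it satisfies an oracle inequality when the conditional law of the response is arbitrary. The variance term is the squared Gaussian width over $n$, with no logarithmic factor and no inflation of the rank. The approximation term loses the square root of a logarithm. Our second contribution is a statistical query lower bound with the same loss.

The method never differentiates the likelihood. It adds noise to the current linear predictor, compares each response with a simulated one, and applies least-squares PGD to the clipped differences. It draws on several earlier ideas. That least squares finds the direction of a Gaussian single-index model is due to Brillinger (1982); see also Plan and Vershynin (2016). Our working response contains an Onsager correction (Rangan, 2011), estimated from injected noise as in Metzler, Maleki and Baraniuk (2016). Localization and noise injection were used for robust learning, under other losses, by Awasthi, Balcan and Long (2017) and Zarifis et al.\ (2025). Conditioning on unordered responses goes back to Kalbfleisch (1978). We reuse the sample through a description-length argument in the spirit of Dwork et al.\ (2015).

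Section 2 describes the model and the algorithm. Section 3 states the general results, Section 4 specializes them, and Section 5 contains the proofs.

\section{Methodology}

Let $p_\theta(y)=h(y)\exp\{y\theta-a(\theta)\}$ be an exponential family, with $a$ finite and strictly convex on $\RR$. Nothing else is assumed about the family. Its quantile function $F_\theta^{-1}$ is non-decreasing in $\theta$. The covariate $X\in\RR^{d_1\times\cdots\times d_N}$ satisfies
\begin{equation}\label{design}
{\rm vec}(X)\sim\mathcal N(0,\Sigma),\qquad c_\ell^2I\preceq\Sigma\preceq c_u^2I,\qquad\kappa=c_u/c_\ell .
\end{equation}
The bounds $c_\ell,c_u$ are known and $\Sigma$ is not. Write $\ip{A}{A'}_\Sigma=\EE\ip XA\ip X{A'}$ and $\XX A=(\ip{X^{(i)}}A)_{i\le n}$, where $n\ge3$. Let $P_A$ be the law of $(X,Y)$ when $Y\sim p_{\ip XA}$ given $X$. The letters $c,C$ denote positive absolute constants that may change from line to line.

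The Hellinger distance is defined by $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and we abbreviate $H(P_A,P_{A'})$ to $H(A,A')$. In any exponential family,
\begin{equation}\label{hell}
H^2(p_\theta,p_{\theta'})=2(1-e^{-J}),\qquad J=\frac{a(\theta)+a(\theta')}2-a\Big(\frac{\theta+\theta'}2\Big).
\end{equation}
The quantity $J$ increases as $\theta'$ moves away from $\theta$. It equals $(\theta-\theta')^2a''(\theta'')/8$ for some intermediate $\theta''$.

\subsection{Low-dimensional structure}

Let $\Theta\ne\{0\}$ and $\Theta'\supset\Theta+\Theta$ be closed symmetric cones, with exact Frobenius projections $\Pi_\Theta$ and $\Pi_{\Theta'}$. In a superadditive collection as in CRY, take $\Theta=\Theta(t)$ and $\Theta'=\Theta(2t)$. No contraction property is needed. Put
$$
\calA={\rm conv}\{A\in\Theta':\|A\|_\F\le1\},\qquad w=\EE\sup_{A\in\calA}\ip GA,
$$
where $G$ is a standard Gaussian tensor. Thus $w$ is the localized Gaussian width of $\Theta'$.

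We consider coefficients with $\|T\|_\F\le R$. Choose $\epsilon\in(0,R]$ such that $H(A,A')\le n^{-1/2}$ whenever $\|A\|_\F\le R$ and $\|A-A'\|_\F\le\epsilon$. This is always possible by uniform continuity. Fix an integer
$$
K\ge\log_2(nR/\epsilon).
$$
By \eqref{hell}, one can take $K=O(\log(n+n\tau c_uR))$ if $a''\le\tau^2$, and $K=O(\log n+c_u^2R^2)$ in the Poisson model.

\subsection{PGD iteration for least squares}

The basic routine minimizes $f(A)=\|v-\XX A\|^2/(2n)$. It averages normalized projected gradient steps, which amounts to the Frank--Wolfe method on a small convex set, and then projects back onto $\Theta$.

\paragraph{Algorithm 1: $\LS(\XX,v)$.} Start from $A=0$. For $\delta=2^{K+3}/c_\ell,\,2^{K+2}/c_\ell,\ldots,2^{-K-1}/c_\ell$:
\begin{enumerate}
\item Set $V_0=A$ and $L=\lceil2^{12}\kappa^2\rceil$. For $0\le j<L$, with the convention $0/0=0$, let
$$
V_{j+1}=\frac j{j+2}V_j+\frac2{j+2}\Big(A-\delta\,\frac{\Pi_{\Theta'}\nabla f(V_j)}{\|\Pi_{\Theta'}\nabla f(V_j)\|_\F}\Big).
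$$
\item Replace $A$ by $\Pi_\Theta V_L$.
\end{enumerate}
The output is the last $A$.

\subsection{PGD iteration for generalized linear models}

The algorithm has a tuning parameter $m\ge1$. It uses absolute constants $C_1,\ldots,C_4$, chosen sufficiently large in this order. Independently of the data, draw $\xi\sim\mathcal N(0,I_n)$, uniform variables $\omega_1,\ldots,\omega_n$ on $(0,1)$, and a design $\Gamma$ consisting of $M=\lceil C_1m\rceil$ standard Gaussian tensors.

Given a current direction $U$ and a radius $\rho$, put
$$
\sigma=c_u\rho,\qquad\zeta=\XX U+\sigma\xi,\qquad\tilde\xi=\xi-\frac{\ip\xi\zeta}{\|\zeta\|^2}\,\zeta .
$$
For $\lambda\in\RR$ and $b\in\{2^{-j}c_uR:0\le j\le2K+1\}$, define $y(\lambda,b)\in\RR^n$ by clipping
$$
b\big(Y^{(i)}-F^{-1}_{\lambda\zeta_i}(\omega_i)\big),\qquad i=1,\ldots,n,
$$
to $[-1,1]$ and rounding towards zero to a multiple of $1/n$. Every coordinate is monotone in $\lambda$. Hence the set $\calY$ of these vectors has at most $(2n^2+1)(2K+2)$ elements. For $y\in\calY$ define
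$$
v(y)=y-\frac{\ip y\xi}{n\sigma}\,\XX U,\qquad\Lambda(y)=\sqrt m\,\|y\|+m,\qquad e(y)=\frac{C_2\kappa\Lambda(y)}{nc_\ell}.
$$
Regressing $y$ on the covariates gives a combination of $T$ and $U$. The correction in the working response $v(y)$ removes the part along $U$.

Finally, for $V\in\Theta\setminus\{0\}$, round $\Gamma V/\|V\|_\F$ to a nearest point $q$ of the lattice $2^{-13}\rho\,\mathbb Z^M$. Define $\Rd_\rho(V)=\LS(\Gamma,q)$, computed with $c_\ell=\kappa=1$. This map changes the direction only slightly, and it limits the number of values that an iterate can take.

\paragraph{Algorithm 2.}
\begin{enumerate}
\item (Start.) For each $b$, compute $y=y(0,b)$ and $V=\LS(\XX,y)$. Keep the pair with the largest ratio $\|V\|_\F/e(y)$. If this ratio is below $4$, let $U$ be a fixed unit element of $\Theta$ and go to step 3. Otherwise let $\rho$ be the smallest of $1,2^{-1},\ldots,2^{-K}$ that is at least $4e(y)/\|V\|_\F$, and set $U=\Rd_\rho(V)$.
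\item (Refine.) While $\rho>2^{-K}$, choose $y\in\calY$ to maximize $|\ip y{\tilde\xi}|/\Lambda(y)$. If the maximum is below $C_3\kappa^2$, go to step 3. Otherwise compute $V=\LS(\XX,v(y))$, halve $\rho$, and set $U=\Rd_\rho(V)$.
\item (Scale.) Let $\varepsilon^2=C_4\kappa^4m/n$. Form $\lfloor n/n_0\rfloor$ disjoint blocks of $n_0=\max\{1,\lfloor(100\varepsilon^2)^{-1}\rfloor\}$ observations. In each block, maximize the likelihood of $\lambda U$ over $|\lambda|\le2\kappa R$. Output $\widehat T=\hat\lambda U$, where $\hat\lambda$ is a median of the maximizers.
\end{enumerate}

The algorithm makes $O(\kappa^2K^2)$ gradient evaluations and projections. Each pass through step 2 also scans $O(n^2K)$ vectors in $\RR^n$, found by solving monotone scalar equations. We treat projections and scalar problems as solved exactly. The constants have not been optimized.

\section{Main Results}

\subsection{Generalized linear models with corrupted responses}

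\begin{theorem}\label{main}
Let $T\in\Theta$ with $\|T\|_\F\le R$, and draw $n$ independent observations from $P_T$. Suppose that an adversary, who sees all the data and all the random draws of the algorithm, replaces at most $k$ responses by arbitrary values. Let
$$
m\ge w^2+\log(nK)+k\sqrt{\log(en/k)},
$$
where the last term is zero if $k=0$. With probability at least $1-Ce^{-m}$, the output $\widehat T\in\Theta$ of Algorithm 2 satisfies
$$
H^2(\widehat T,T)\le C\kappa^4\,\frac mn .
$$
\end{theorem}

The family and the size of $T$ enter the bound only through $\log K$.

\subsection{Misspecified models}

Now suppose that we observe $2n$ independent pairs from an arbitrary law $P$ whose $X$-marginal satisfies \eqref{design}. Let $\{\Theta(t):t\in\Xi\}$ be a finite collection of cones as in Section 2.1, with widths $w_t$. On the first half of the data, run Algorithm 2 for every $t$ and every power of two $m\le n$. On the second half, compare the candidates by the test of Baraud and Birg\'e (2018): $A$ beats $A'$ if
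$$
\sum_i\tanh\Big(\tfrac14\big[Y^{(i)}\ip{X^{(i)}}{A'-A}-a(\ip{X^{(i)}}{A'})+a(\ip{X^{(i)}}A)\big]\Big)<0 .
$$
Break ties arbitrarily, and let $\widehat T$ be a candidate with the most wins.

\begin{theorem}\label{oracle}
Fix $t\in\Xi$, $T\in\Theta(t)$ with $\|T\|_\F\le R$, and $x\ge\log(nK|\Xi|)$. Put $\eta=\min\{1,H^2(P,P_T)+x/n\}$. With probability at least $1-Ce^{-x}$,
$$
H^2(P,P_{\widehat T})\le C\kappa^4\Big\{\frac{w_t^2}n+\eta\sqrt{\log(e/\eta)}\Big\}.
$$
\end{theorem}

The estimator does not use $t$, $w_t$ or $\eta$, so the bound can be minimized over $t$ and $T$. The response may depend on all of $X$, in any way, and need not have any moments.

The variance term cannot be improved in general: it is the minimax rate for Gaussian low-rank matrix regression (Cand\`es and Plan, 2011). For the approximation term we use the statistical query model of Feldman et al.\ (2017). Given a function $\psi$ of $(X,Y)$ with values in $[0,1]$ and mean $\mu$, the oracle VSTAT$(n)$ returns any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$.

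\begin{theorem}\label{sq}
Let $d$ be large, let $\Theta$ and $\Theta'$ be the $d\times d$ matrices of rank at most one and two, and let $\Sigma=I$. Take the Bernoulli family with $a(\theta)=\log(1+e^\theta/d)$. Put $n=\lceil d^{5/2}\rceil$ and $\eta=1/(d\sqrt{\log d})$, so that $w^2/n=o(\eta)$. Consider any algorithm making at most $\exp(cd^{1/10})$ queries to {\rm VSTAT}$(n)$. There are a law $P$ satisfying \eqref{design}, a unit $T\in\Theta$ with $H^2(P,P_T)\le C\eta$, and valid answers to the queries, such that with probability at least $1/2$ the output satisfies
$$
H^2(P,P_{\widehat T})\ge c\,\eta\sqrt{\log(1/\eta)} .
$$
\end{theorem}

In this example the VC dimension is $O(d)$, and Theorem 1 of Baraud and Chen (2020) gives the $\rho$-estimator an error $O(\eta)$. The obstacle is therefore not information-theoretic. Theorem \ref{sq} concerns statistical query algorithms only, and is evidence rather than proof for general polynomial-time methods.

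\subsection{Comparison with the earlier PGD bound}

Suppose that $k=0$, $\log(nK)\le w^2$ and $a''\ge\tau_0^{-2}$. Theorem \ref{main} and Corollary \ref{families} below give
$$
\|\widehat T-T\|_\F\le\frac{C\tau_0\kappa^2w}{c_\ell\sqrt n}\qquad\text{when } n\ge C\kappa^4w^2 .
$$
CRY also assume $a''\le\tau_0^2$ and $\EE|Y|^q\le M_Y$. For $n\gtrsim w_0^2$ they obtain an error of order $\tau_0^2\kappa M_Y^{1/q}w_0/(c_\ell\sqrt n)$, where $w_0$ is the width at an index of order $\tau_0^8\kappa^4t$. Their width bounds grow at least like the square root of the index, and $M_Y^{1/q}\ge1/\tau_0$. In their examples we therefore gain a factor of order at least $\tau_0^4\kappa$ in the error and $\tau_0^8$ in the sample size. The polynomial term in their failure probability also disappears. In return we need exact projections, and our iteration count is quadratic in the logarithm of the accuracy, whereas theirs is linear with a factor $\tau_0^4$.

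\section{Specific tensor structures and response families}

\subsection{Low-rank structure}

Consider the three classes of third-order tensors in CRY.
\begin{itemize}
\item In $\Theta_1(r)$ the ranks of the slices sum to at most $r$. The projection keeps the $r$ largest singular values among all slices, and $w^2\le Cr(d_1+d_2+\log d_3)$.
\item In $\Theta_2(r,s)$ at most $s$ slices are non-zero, each of rank at most $r$. The projection truncates every slice to rank $r$ and keeps the $s$ largest, and $w^2\le Csr(d_1+d_2+\log d_3)$.
\item In $\Theta_3(r)$ all Tucker ranks are at most $r$. We use the larger cone on which one chosen matricization has rank at most $r$. Its projection is a truncated SVD, and the best choice gives $w^2\le Cr\min_j(d_j+d_1d_2d_3/d_j)$.
\end{itemize}
The width bounds follow from Section 6.2 of CRY. Theorems \ref{main} and \ref{oracle} thus extend all three rates to every exponential family, with corruption or misspecification. For $\Theta_3(r)$, the later work cited in the introduction has better dependence on the dimensions, for isotropic designs, well-conditioned tensors and particular links. We do not improve on it in that respect.

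\subsection{Parameter error}

\begin{corollary}\label{families}
Suppose $H(\widehat T,T)\le\varepsilon$, as in Theorem \ref{main} with $\varepsilon=C\kappa^2\sqrt{m/n}$. Let $B=\|T\|_\Sigma$.
\begin{enumerate}
\item[(a)] If $a''\ge\tau_0^{-2}$ and $\varepsilon\le c$, then $\|\widehat T-T\|_\Sigma\le C\tau_0\varepsilon$.
\item[(b)] In logistic regression with $B>0$, the $\Sigma$-angle between $\widehat T$ and $T$ (taken as $\pi/2$ if $\widehat T=0$) is at most $C(\varepsilon/B+\varepsilon/\sqrt B+\varepsilon^2)$.
\item[(c)] In Poisson regression, $\|\widehat T-T\|_\Sigma\le Ce^{-B/2}\varepsilon$ if $\varepsilon\le c$. This improves to $Ce^{-B^2/4}\varepsilon$ if $\varepsilon\le ce^{-(B+3)^2/4}$.
\end{enumerate}
\end{corollary}

Part (b) exhibits the three regimes found by Hsu and Mazumdar (2024). Matsumoto and Mazumdar (2025) attain them up to logarithmic factors for sparse vectors, an isotropic design and clean data. In part (c), the factor $e^{-B^2/4}$ agrees with the Fisher information, which is $e^{B^2/2}$ in directions orthogonal to $T$.

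\section{Proofs}

We use two standard facts. The first follows from the Sudakov--Fernique inequality and Gaussian concentration. If $Z(A)$ is a centered Gaussian process, linear in $A$, with standard deviation at most $s\|A\|_\F$, then
\begin{equation}\label{sup}
\sup_{A\in\calA}|Z(A)|\le s(w+\sqrt{2x})\quad\text{with probability at least }1-e^{-x}.
\end{equation}
The second is the matrix deviation inequality (Liaw et al., 2017). With probability at least $1-2e^{-x}$,
$$
\sup_{A\in\calA}\big|\|\XX A\|-\sqrt n\|A\|_\Sigma\big|\le Cc_u(w+\sqrt x).
$$
So if $m\ge w^2$ and $n\ge C\kappa^2m$, then with probability at least $1-2e^{-m}$,
\begin{equation}\label{re}
\sqrt n\,c_\ell\big(\|A\|_\F-\tfrac1{32}\big)\le\|\XX A\|\le2\sqrt n\,c_u\qquad\text{for all }A\in\calA .
\end{equation}
We choose $C_1$ so that the same holds for $\Gamma$, with $M$ rows and $c_\ell=c_u=1$.

\subsection{Proofs of the general results}

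\subsubsection{Proof of Theorem \ref{main}}

Since $H^2\le2$, we may assume that $n/(\kappa^4m)$ exceeds a large constant. Let $\bar T=T/\|T\|_\F$, or any unit element of $\Theta$ if $T=0$. Put
$$
\beta=\|\bar T\|_\Sigma,\qquad B=\|T\|_\Sigma,\qquad z=\XX\bar T/\beta,
$$
so that $z\sim\mathcal N(0,I_n)$ and $\XX T=Bz$. Write $A^\perp$ for the part of $A$ that is $\Sigma$-orthogonal to $\bar T$. Call a pair $(U,\rho)$ \emph{admissible} if $\rho\in\{1,2^{-1},\ldots,2^{-K}\}$ and $\min_\pm\|U\pm\bar T\|_\F\le\rho$. In particular, $(0,1)$ is admissible.

We begin with two deterministic lemmas.

\begin{lemma}\label{ls}
Assume \eqref{re}. Let $v\in\RR^n$ and $S\in\Theta$ with $\|S\|_\F\le2^{K+3}/c_\ell$. Then
$$
\|\LS(\XX,v)-S\|_\F\le1280\,\Delta+\frac{2^{-K-2}}{c_\ell},\qquad\text{where }\ \Delta=\sup_{A\in\calA}\frac{\ip{v-\XX S}{\XX A}}{nc_\ell^2}.
$$
\end{lemma}

\begin{proof}
Suppose a round starts with $\|A-S\|_\F\le\delta$, as the first one does. Then $S\in A+\delta\calA$. The tensor $\Pi_{\Theta'}G/\|\Pi_{\Theta'}G\|_\F$ maximizes $\ip G\cdot$ over $\calA$, so the $V_j$ are the Frank--Wolfe iterates on $A+\delta\calA$. By Theorem 1 of Jaggi (2013), their suboptimality after $L$ steps is at most $2/(L+2)$ times the maximum of $\|\XX(V-V')\|^2/n$ over that set. Thus $f(V_L)-f(S)\le32\delta^2c_u^2/L$. Expanding the square, $D=V_L-S\in2\delta\calA$ satisfies
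$$
\frac{\|\XX D\|^2}{nc_\ell^2}\le\frac{\delta^2}{64}+4\delta\Delta .
$$
If $\delta\ge256\Delta$, then \eqref{re} gives $\|D\|_\F\le\delta/16+\delta/\sqrt{32}\le\delta/4$. Projection onto $\Theta$ at most doubles the distance to $S$, so the hypothesis passes to the next round.

Every round moves $A$ by at most $2\delta$. Hence, if a first round with $\delta<256\Delta$ is reached, the final error is at most $5\delta$ for that $\delta$. Otherwise it is at most $2^{-K-2}/c_\ell$.
\end{proof}

\begin{lemma}\label{round}
Assume \eqref{re} for $\Gamma$. Let $\mathcal U$ be the set of pairs $(\Rd_\rho(V),\rho)$ such that $\rho\in\{1,\ldots,2^{-K}\}$, $V\in\Theta\setminus\{0\}$, and $V/\|V\|_\F$ is within $\rho/2$ of $\bar T$ or $-\bar T$. Every $(U,\rho)\in\mathcal U$ is admissible and has $\|U\|_\F\ge1/2$. Moreover $|\mathcal U|\le e^{Cm}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{ls} to $\Gamma$ and $S=V/\|V\|_\F$. Since $\|q-\Gamma S\|\le2^{-14}\rho\sqrt M$, we have $\Delta\le2^{-13}\rho$, and so $\|U-S\|_\F\le\rho/2$. This proves the first claim. Also, $q$ is within $2\rho\sqrt M$ of $\pm\Gamma\bar T$. By comparing volumes, a ball of radius $2^{14}\sqrt M$ contains at most $e^{CM}$ points of $\mathbb Z^M$. Finally, $U$ is a function of $q$ and $\Gamma$, and $K\le e^m$.
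\end{proof}

The next lemma is where the exponential family enters the search for the direction. It says that a clipped difference detects a constant fraction of the dependence between a Gaussian predictor and its response, in every family.

\begin{lemma}\label{signal}
Let $g\sim\mathcal N(0,1)$, let $Y\sim p_{\theta+\gamma g}$ given $g$, and let $Y'\sim p_\theta$ be independent of both. Suppose $0<b\le\gamma\le2b$. Let $y$ be $b(Y-Y')$ clipped to $[-1,1]$, and let $\mu=\EE y^2$. Then:
\begin{enumerate}
\item[(a)] $\EE e^{-yg/2}\le1-c\mu$.
\item[(b)] The law of $(g,Y)$ is within squared Hellinger distance $8\mu$ of the product of its marginals.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on $g$ and the unordered pair $\{Y,Y'\}$. This fixes $|yg|$. If $yg\neq0$, the odds in favor of $yg>0$ are $e^{\gamma|g||Y-Y'|}\ge e^{|yg|}$. The conditional mean of $e^{-yg/2}$ is therefore at most
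$$
\frac1{\cosh(yg/2)}\le1-\frac{y^2}{10}\,\mathbf 1\{|g|\ge1\}.
$$
Let $\mu(u)=\EE[y^2\mid g=u]$. Under the quantile coupling $Y$ is monotone in $g$, so $\mu(u)\le\mu(u')+\mu(-u')$ whenever $|u|\le1\le u'$. Averaging gives $\mu\le2\,\EE[y^2\mid|g|\ge1]$, and (a) follows.

(b) The law $\nu_s$ of $g$ given $Y=s$ has density proportional to $\exp\{\gamma su-a(\theta+\gamma u)-u^2/2\}$. These laws form an exponential family with natural parameter $\gamma s$. Since $a$ is convex, the Brascamp--Lieb inequality bounds their variances by $1$. Applying \eqref{hell} to this family gives
$$
H^2(\nu_s,\nu_{s'})\le\min\{2,\gamma^2(s-s')^2/4\}\le2\,d(s,s')^2,
$$
where $d(s,s')=\min\{1,b|s-s'|\}$ is a metric. Let $\tilde Y$ be an independent copy of $Y$, so that $\EE\nu_{\tilde Y}=\mathcal N(0,1)$. By convexity of $H^2$, the squared distance in (b) is
$$
\EE H^2(\nu_Y,\mathcal N(0,1))\le\EE H^2(\nu_Y,\nu_{\tilde Y})\le2\,\EE d(Y,\tilde Y)^2\le8\,\EE d(Y,Y')^2=8\mu.\qedhere
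$$
\end{proof}

To convert this into a statement about angles, define for $\phi\in[0,\pi]$
$$
\calH(\phi)^2=\max\,\EE H^2(p_{BZ},p_{BZ'}),
$$
the maximum being over standard jointly Gaussian pairs with correlation at least $\cos\phi$. Suppose that $Z_0$ is standard and jointly Gaussian with $Z$, with correlation $\pm\cos\phi$, where $\phi\le\pi/2$. For any conditional density $q_{Z_0}$,
\begin{equation}\label{reflect}
\calH(2\phi)^2\le4\,\EE H^2(p_{BZ},q_{Z_0}).
\end{equation}
Indeed, rotating $Z$ about $Z_0$ produces a variable $Z'$ at any angle in $[0,2\phi]$ from $Z$. The pairs $(Z,Z_0)$ and $(Z',Z_0)$ have the same law, so the triangle inequality gives \eqref{reflect}.

We now analyze one step from a fixed admissible pair $(U,\rho)$. Write $\XX U=\alpha z+\XX U^\perp$. Admissibility gives $\|U^\perp\|_\Sigma\le\sigma$ and $\big||\alpha|-\beta\big|\le\sigma$. Define
$$
\sigma_1^2=\sigma^2+\|U^\perp\|_\Sigma^2\le2\sigma^2,\qquad\varsigma^2=\alpha^2+\sigma_1^2={\rm Var}(\zeta_i),\qquad\sin\phi=\frac{\sigma_1}\varsigma,\qquad\chi=\frac{\alpha\sigma}{\varsigma\sigma_1},
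$$
with $\phi\in(0,\pi/2]$. Then $|\chi|\le1$. Since $\beta\le|\alpha|+\sigma\le\sqrt2\,\varsigma$,
\begin{equation}\label{sine}
\beta\sin\phi\le2c_u\rho .
\end{equation}
Gaussian regression gives
\begin{equation}\label{regress}
z=\frac{\alpha}{\varsigma^2}\,\zeta+g\sin\phi,\qquad\xi=\frac\sigma{\varsigma^2}\,\zeta-\chi g+\xi',\qquad z-\frac\alpha\sigma\,\xi=\frac g{\sin\phi}-\frac\alpha\sigma\,\xi' .
\end{equation}
Here $g\sim\mathcal N(0,I_n)$ is independent of $\zeta$, and $\xi'$ is independent of $(z,\zeta)$ with i.i.d.\ entries of variance at most $1$. Put $u(y)=|\ip yg|/\Lambda(y)$.

\begin{lemma}\label{step}
Fix $C_0\ge1$ and an admissible pair $(U,\rho)$. With probability at least $1-Ce^{-C_0m}$, the following statements hold for every corruption, with constants depending only on $C_0$.
\begin{enumerate}
\item[(a)] For each $y\in\calY$ there is a multiple $S$ of $\bar T$ such that
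$$
\sup_{A\in\calA}\ip{v(y)-\XX S}{\XX A}\le Cc_u\Lambda(y),\qquad\frac{(u(y)-C)\Lambda(y)}{n\beta\sin\phi}\le\|S\|_\F\le\frac{2^{K+3}}{c_\ell}.
$$
\item[(b)] For each $y\in\calY$, $|\ip y{\tilde\xi}+\chi\ip yg|\le C\Lambda(y)$.
\item[(c)] If $B\sin\phi\ge2^{-2K-1}c_uR$, then some $y\in\calY$ satisfies $\calH(2\phi)\le C(1+u(y))\sqrt{m/n}$. If $U=0$, this vector has the form $y(0,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every bound below fails with probability at most $Ce^{-C_0m}$. First, $z$, $\xi$ and $g$ have norm at most $2\sqrt n$. Define
$$
W(A)=\XX A^\perp-\sigma^{-1}\ip A{U^\perp}_\Sigma\,\xi .
$$
Its entries have standard deviation at most $\sqrt2c_u\|A\|_\F$, and they are uncorrelated with $z$ and $\zeta$. The clean responses depend on $(\XX,\xi)$ only through $z$. Hence $(W,\xi')$ is independent of the set $\calY^\circ$ of vectors $y^\circ(\lambda,b)$ computed from the clean responses. Since $|\calY^\circ|\le e^{Cm}$, a union bound and \eqref{sup} give
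$$
Q(y^\circ):=c_u^{-1}\sup_{A\in\calA}|\ip{y^\circ}{W(A)}|+|\ip{y^\circ}{\xi'}|\le C\sqrt m\,\|y^\circ\|\qquad\text{for all }y^\circ\in\calY^\circ .
$$
At most $(2en/k)^k$ vectors $s\in\{0,\pm1\}^n$ have $k$ or fewer non-zero entries. In the same way, all of them satisfy
$$
Q(s)+|\ip sg|\le C\sqrt{k\{m+k\log(en/k)\}}\le Cm .
$$
For the same $(\lambda,b)$, the difference $y-y^\circ$ lies in twice the convex hull of these vectors, and $k\le m$. Consequently
\begin{equation}\label{corrupt}
\tfrac13\Lambda(y^\circ)\le\Lambda(y)\le3\Lambda(y^\circ),\qquad Q(y)\le C\Lambda(y),\qquad|\ip{y-y^\circ}g|\le Cm .
\end{equation}

(a) Take $S=\ip y{z-\alpha\xi/\sigma}\,\bar T/(n\beta)$. Since $\|y\|\le\sqrt n$ and $|\alpha|\le2c_u$, we have $\|S\|_\F\le6/(\rho c_\ell)\le 2^{K+3}/c_\ell$. The lower bound on $\|S\|_\F$ follows from \eqref{regress}, \eqref{corrupt} and $|\alpha|/\sigma\le\sqrt2/\sin\phi$.

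Let $D(A',A)=\ip{\XX A'}{\XX A}/n-\ip{A'}A_\Sigma$. Direct expansion gives
$$
\ip{v(y)-\XX S}{\XX A}=\ip y{W(A)}-\ip yz\,D(\bar T/\beta,A)-\ip y\xi\,D(U^\perp/\sigma,A).
$$
For a fixed $A'$ with $\|A'\|_\Sigma\le1$, we have $\sup_{A\in\calA}|D(A',A)|\le Cc_u\sqrt{m/n}$. To see this, use chi-squared concentration for the component of $A$ along $A'$, and use \eqref{sup} conditionally on $\XX A'$ for the rest. Each of the three terms above is therefore at most $Cc_u\Lambda(y)$ in absolute value.

(b) By \eqref{regress}, $\tilde\xi$ equals $\xi'-\chi g$ minus its projection on the line through $\zeta$. The vector $\xi'-\chi g$ is independent of $\zeta$ and has i.i.d.\ Gaussian entries of variance at most $1$. So this projection has norm at most $C\sqrt m$. Now apply \eqref{corrupt}.

(c) Take $\lambda=B\alpha/\varsigma^2$ and a grid value $b$ with $b\le B\sin\phi\le2b$. Then $Bz_i=\lambda\zeta_i+(B\sin\phi)g_i$, so Lemma \ref{signal} applies conditionally on $\zeta_i$. Let $\mu$ be the second moment of $y_i^\circ$ before rounding. Lemma \ref{signal}(b) and \eqref{reflect} give $\calH(2\phi)^2\le32\mu$.

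Rounding changes $\ip{y^\circ}g$ by at most $2$ and does not increase $\|y^\circ\|$. By Lemma \ref{signal}(a) and Chernoff's bound,
$$
\ip{y^\circ}g\ge cn\mu-Cm,\qquad\|y^\circ\|^2\le2n\mu+Cm .
$$
With \eqref{corrupt} this yields $cn\mu-Cm\le Cu(y)(\sqrt{mn\mu}+m)$. Hence $n\mu\le C(1+u(y))^2m$.
\end{proof}

We now follow the algorithm. Condition on a design $\Gamma$ that satisfies \eqref{re}. The set $\mathcal U$ does not depend on the data, on $\xi$ or on $\omega$. For large $C_0$, with probability at least $1-Ce^{-m}$, Lemma \ref{step} therefore holds for all pairs in $\mathcal U\cup\{(0,1)\}$, and \eqref{re} holds for $\XX$. Since $2^K\ge n$, Lemmas \ref{ls} and \ref{step}(a) show, for large $C_2$, that $V=\LS(\XX,v(y))$ satisfies
\begin{equation}\label{progress}
\|V-S\|_\F\le e(y),\qquad\text{and}\qquad\frac{e(y)}{\|S\|_\F}\le\frac{C_2\kappa^2}{u(y)-C}\cdot\frac{\beta\sin\phi}{c_u}\quad\text{if }u(y)>C .
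\end{equation}

\paragraph{The iterates stay in $\mathcal U$.} For non-zero $V$ and $S$, the distance between their normalizations is at most $2\|V-S\|_\F/\max\{\|V\|_\F,\|S\|_\F\}$. Step 1 corresponds to the pair $(0,1)$, for which $v(y)=y$. So if step 1 produces a radius, the resulting pair lies in $\mathcal U$.

If the test in step 2 is passed, Lemma \ref{step}(b) gives $u(y)\ge C_3\kappa^2-C$. For large $C_3$, \eqref{sine} and \eqref{progress} give $e(y)/\|S\|_\F\le\rho/8$. Thus $V/\|V\|_\F$ is within $\rho/4$ of $\pm\bar T$, and the next pair lies in $\mathcal U$.

\paragraph{The final direction is accurate.} We claim that the final $U$ satisfies
\begin{equation}\label{good}
H(\lambda_0U,T)\le\varepsilon\quad\text{for some }|\lambda_0|\le2\kappa R .
\end{equation}
If $\|T\|_\F\le\epsilon$, take $\lambda_0=0$. If $\calH(\pi)\le\varepsilon$, take $\lambda_0=B/\|U\|_\Sigma$. Assume that neither holds. Then $B\ge c_\ell\epsilon\ge2^{-K}c_uR$, because $\kappa\le n$.

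Apply Lemma \ref{step}(c) to $(0,1)$, where $\phi=\pi/2$. Some $y=y(0,b)$ has $1+u(y)\ge c\sqrt{C_4}\,\kappa^2$. For large $C_4$, \eqref{progress} gives $e(y)/\|V\|_\F\le\beta/(24c_u)$. Step 1 therefore produces a radius $\rho\le\beta/(3c_u)$, since also $2^{-K}\le1/(3\kappa)$. From then on $\sigma\le\beta/3$, so $|\alpha|\ge\sigma_1$ and $\varsigma\le2\beta$. It follows that $|\chi|\ge1/2$ and $\sin\phi\ge\rho/2$.

If step 2 ends with $\rho=2^{-K}$, then $\pm\|T\|_\F U$ is within $\epsilon$ of $T$, and \eqref{good} holds. Otherwise the test fails, and Lemma \ref{step}(b) gives $u(y)\le2C_3\kappa^2+C$ for all $y\in\calY$. Lemma \ref{step}(c) then gives $\calH(2\phi)\le\varepsilon$, for large $C_4$. The $\Sigma$-angle between the lines through $U$ and $T$ is at most $\phi$. Hence \eqref{good} holds with $\lambda_0=\pm B/\|U\|_\Sigma$.

\paragraph{The scale is accurate.} We use the median argument of Nemirovsky and Yudin (1983). Fix any $U$ and $\lambda_0$ satisfying \eqref{good}. By \eqref{hell},
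$$
I=\{\lambda:|\lambda|\le2\kappa R,\ H^2(\lambda U,\lambda_0U)\le8/n_0\}
$$
is an interval. The log-likelihood of a block is concave in $\lambda$. If its maximizer lies outside $I$, then an endpoint of $I$ at squared distance exactly $8/n_0$ is at least as likely as $\lambda_0$. Under $P_{\lambda_0U}$ this has probability at most $2e^{-4}$, by Markov's inequality for the square root of the likelihood ratio. Passing to $P_T$ adds at most $\sqrt{n_0}\,\varepsilon\le1/10$.

So each clean block fails with probability below $0.14$. There are at least $50n\varepsilon^2\ge50m$ blocks, and the adversary affects at most $2\%$ of them. By Hoeffding's inequality, $\hat\lambda\in I$ for every corruption, except with probability $e^{-cC_4m}$. For large $C_4$ we may take a union bound over the $e^{Cm}$ possible final values of $U$. Then $H(\widehat T,T)\le\varepsilon+\sqrt{8/n_0}\le41\varepsilon$. \qed

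\subsubsection{Proof of Theorem \ref{oracle}}

Let $\eta_0=H^2(P,P_T)$ and $f=dP/dP_T$, with $f=\infty$ on the singular part of $P$. Then $P(f>4)\le4\eta_0$. For the analysis, replace each response with $f>4$ by a fresh draw from $p_{\ip XT}$. The resulting law $\tilde P$ has density $f\mathbf 1\{f\le4\}+P(f>4\mid X)$ with respect to $P_T$. Since $(f\mathbf 1\{f\le4\}-1)^2\le9(\sqrt f-1)^2$, its chi-squared divergence from $P_T$ is at most $18\eta_0+8\eta_0=26\eta_0$. By Chernoff's bound, at most $k=\lceil8n\eta_0+x\rceil$ responses in the first half are replaced, except with probability $e^{-x}$.

Choose a power of two $m$, of order $w_t^2+n\eta\sqrt{\log(e/\eta)}$, that satisfies the condition of Theorem \ref{main} and $m\ge26n\eta_0+2x$. We may assume $k,m\le n$, since otherwise the claim is trivial. Theorem \ref{main} provides an event, determined by the clean sample and the random draws, on which its conclusion holds for all corruptions of size $k$. By the Cauchy--Schwarz inequality, under $\tilde P^{\otimes n}$ this event fails with probability at most
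$$
(e^{26n\eta_0}\cdot Ce^{-m})^{1/2}\le Ce^{-x}.
$$
The observed sample is such a corruption of the sample from $\tilde P$. So some candidate $A_0$ has $H^2(P,P_{A_0})\le C\kappa^4m/n$.

It remains to analyze the selection, following Baraud and Birg\'e (2018). Condition on the first half. Let $p,q,q'$ be the densities of $P,P_A,P_{A'}$, and put $s=H(p,q)$, $s'=H(p,q')$ and $r=(\sqrt q+\sqrt{q'})/2$. The summand $\psi$ of the test satisfies $|\psi|\le1$ and $2r\psi=\sqrt{q'}-\sqrt q$. In particular $\int\psi r^2=0$. Also $\|\sqrt p-r\|_2\le(s+s')/2$. Hence
$$
\EE_P\psi=\int\psi(\sqrt p-r)^2+\int(\sqrt{q'}-\sqrt q)\sqrt p\le\frac{(s+s')^2}4+\frac{s^2-s'^2}2,
$$
and $\|\psi\sqrt p\|_2\le\|\psi r\|_2+\|\sqrt p-r\|_2\le s+s'$. If $s'\ge7s$, the mean is at most $-(s+s')^2/8$. By Bernstein's inequality, $A$ then beats $A'$ except with probability $e^{-cns'^2}$.

There are at most $e^x$ candidates. So with probability at least $1-e^{-x}$, a candidate $A'$ can beat $A$ only if $s'\le7s+C\sqrt{x/n}$. A candidate with the most wins either is $A_0$, beats $A_0$, or beats a candidate that beats $A_0$. Thus $H(P,P_{\widehat T})\le49H(P,P_{A_0})+C\sqrt{x/n}$. \qed

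\subsubsection{Proof of Theorem \ref{sq}}

We use a hidden-direction construction as in Diakonikolas, Kane and Stewart (2017). Let $Z\sim\mathcal N(0,1)$, with density $\varphi$, and let $f_0(z)=e^z/(d+e^z)$. Then $\EE Zf_0(Z)\asymp1/d$. Choose $t\asymp\sqrt{\log d}$ with $\PP(Z<-t)=d^{-0.1}$, and put
$$
f(z)=f_0(z)+q\mathbf 1\{z<-t\},\qquad q=\frac{\EE Zf_0(Z)}{\varphi(t)}\asymp\frac{d^{-0.9}}t .
$$
Then $0\le f\le1$, $\EE Zf(Z)=0$, $\bar f=\EE f(Z)\asymp1/d$, and ${\rm Var}f(Z)\le Cd^{-1.9}$.

For a unit $T$, let $Q_T$ be the law under which $\PP(Y=1\mid X)=f(\ip XT)$. Bounding $H^2$ by twice the total variation distance gives $H^2(Q_T,P_T)\le2qd^{-0.1}\le C\eta$. Let $Q$ be the law under which $Y$ is Bernoulli$(\bar f)$ and independent of $X$, and let $L_T=dQ_T/dQ-1$. The first Hermite coefficient of $f$ vanishes, so
$$
|\EE_QL_TL_{T'}|=\frac{|{\rm Cov}(f(\ip XT),f(\ip X{T'}))|}{\bar f(1-\bar f)}\le Cd^{-0.9}\ip T{T'}^2 .
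$$
A random choice gives $\exp(c'd^{0.1})$ unit vectors $u\in\RR^d$ with pairwise inner products at most $d^{-0.45}$ in absolute value. Let $\mathcal T$ consist of the corresponding matrices $uu^\top$. Distinct members satisfy $|\EE_QL_TL_{T'}|\le Cd^{-2.7}\le1/(4n)$. They also satisfy
$$
H^2(T,T')\ge\EE\big(\sqrt{f_0(\ip XT)}-\sqrt{f_0(\ip X{T'})}\big)^2\ge c/d .
$$

Answer every query $\psi$ by $\mu_0=\EE_Q\psi$. Suppose this answer is invalid for $Q_T$, under which the mean is $\mu$, and put $\delta=|\mu-\mu_0|=|\EE_Q\psi L_T|$. Then $n\delta^2>\delta$ and $n\delta^2>\mu(1-\mu)\ge\mu_0(1-\mu_0)-\delta$. Hence $\delta^2>{\rm Var}_Q(\psi)/(2n)$. If this happens for $j$ members of $\mathcal T$, the Cauchy--Schwarz inequality gives, for suitable signs,
$$
\frac1{2n}\le\EE_Q\Big(\frac1j\sum\pm L_T\Big)^2\le\frac{Cd^{-0.9}}j+\frac1{4n}.
$$
So $j\le n$.

Fix the random seed of the algorithm, and take $c<c'$. All the answers are then valid for at least $90\%$ of $\mathcal T$, and the output does not depend on $T$. It is within $c/\sqrt d$ of at most one member of $\mathcal T$ in Hellinger distance. For the others, $H^2(Q_T,P_{\widehat T})\ge c/d\asymp\eta\sqrt{\log(1/\eta)}$. Averaging over the seed gives a suitable $T$. \qed

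\subsection{Proof of the result in Section 4}

We prove Corollary \ref{families}. Let $\delta=\ip X{\widehat T-T}$ and $\Delta=\|\widehat T-T\|_\Sigma$. By \eqref{hell}, $\varepsilon^2\ge\EE\min\{1,J\}$.

(a) Here $J\ge\delta^2/(8\tau_0^2)$, so $\varepsilon^2\ge c\min\{1,\Delta^2/\tau_0^2\}$.

(b) Let $\phi$ be the smaller of the angle and $\pi/2$. If the angle is obtuse, replace $\widehat T$ by the point orthogonal to $T$ on the segment joining them. This does not increase the Hellinger distance. By \eqref{reflect}, $\calH(\phi)\le2\varepsilon$.

Two predictors of norm $B$ at angle $\phi$ can be written as $BZ\cos(\phi/2)\pm sZ'$, where $s=B\sin(\phi/2)$ and $Z,Z'$ are independent standard normals. The event $\{Z'\in[1,2],\ B|Z|\le\max(1,s)\}$ has probability at least $c\min\{1,\max(1/B,\phi)\}$. On this event the two success probabilities differ by at least $c\min\{1,s\}$. Hence $\calH(\phi)^2\ge c\min\{B^2\phi^2,B\phi^2,\phi\}$, which gives the claim.

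(c) Write $\ip XT=BZ$ and $\delta=\alpha Z+sZ'$, where $\alpha^2+s^2=\Delta^2$. Here
$$
J=\tfrac12e^{BZ}(e^{\delta/2}-1)^2\ge ce^{BZ}\min\{1,\delta^2\}.
$$
Given any $Z\ge1$, we have $|\delta|\ge\Delta$ with probability at least $c$. Therefore
$$
\varepsilon^2\ge c\,\EE\big[\min\{1,e^{BZ}\Delta^2\};\,Z\ge1\big].
$$
If $u\ge1$ and $\varepsilon^2<c\,\PP(Z\ge u)$, this forces $e^{Bu}\Delta^2<1$. In that case $\varepsilon^2\ge c\Delta^2\,\EE[e^{B\min(Z,u)};Z\ge1]$. For $u=1$ the expectation is at least $ce^B$. For $u=B+2$ it is at least $e^{B^2/2}\,\PP(1-B\le Z\le2)\ge ce^{B^2/2}$, and $\PP(Z\ge B+2)\ge ce^{-(B+3)^2/2}$. \qed

\section*{References}
{\small\parindent=0pt\parskip=3pt

Awasthi, P., Balcan, M.-F. and Long, P. (2017). The power of localization for efficiently learning linear separators with noise. \emph{J. ACM} 63.

Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general theory and applications. \emph{Ann. Statist.} 46.

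Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Brillinger, D. (1982). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}.

Cand\`es, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory} 57.

Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chen, H., Raskutti, G. and Yuan, M. (2016). Non-convex projected gradient descent for generalized low-rank tensor regression. arXiv:1611.10349.

Chen, J., Ding, L., Xia, D. and Yuan, M. (2025). Low-rank tensor estimation from nonlinear observations: a unified framework. arXiv:2510.16965.

Chen, J. and Mazumdar, A. (2026). Finite-sample performance of gradient descent in logistic regression with Gaussian design. arXiv:2606.21683.

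Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64.

Han, R., Willett, R. and Zhang, A. (2022). An optimal statistical and computational framework for generalized tensor estimation. \emph{Ann. Statist.} 50.

Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. \emph{COLT}.

Jaggi, M. (2013). Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}.

Kalbfleisch, J. (1978). Likelihood methods and nonparametric tests. \emph{J. Amer. Statist. Assoc.} 73.

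Lerasle, M. and Roche, A. (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}.

Luo, Y. and Zhang, A. (2024). Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap, and their interplay. \emph{Ann. Statist.} 52.

Matsumoto, N. and Mazumdar, A. (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

Metzler, C., Maleki, A. and Baraniuk, R. (2016). From denoising to compressed sensing. \emph{IEEE Trans. Inform. Theory} 62.

Nemirovsky, A. and Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

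Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory} 62.

Rangan, S. (2011). Generalized approximate message passing for estimation with random linear mixing. \emph{ISIT}.

Tong, T., Ma, C., Prater-Bennette, A., Tripp, E. and Chi, Y. (2022). Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements. \emph{J. Mach. Learn. Res.} 23.

Zarifis, N., Wang, P., Diakonikolas, I. and Diakonikolas, J. (2025). Robustly learning monotone generalized linear models via data augmentation. \emph{COLT}.
\par}

\end{document}
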